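# SUPPORT VECTOR REGRESSION HAS THE OPTIMAL APPROXIMATION EXPONENT FOR VALUE-AT-RISK MINIMIZATION, WITH APPLICATION TO INDEX TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support vector regression (SVR) minimizes the *conditional value-at-risk* (CVaR) of the residuals, although its sharper generalization bound involves the *value-at-risk* (VaR). We determine how much an efficient algorithm can gain by attacking the VaR directly. For data and weights in the unit ball, SVR comes within $\gamma$ of the best VaR if the tail probability is inflated by a factor $O(1/\gamma)$. We prove that the factor $(1/\gamma)^{1-\epsilon}$ is NP-hard to achieve for every $\epsilon>0$. Even when a linear function fits all but $m^\epsilon$ of $m$ samples exactly, it is NP-hard to fit $\epsilon m$ of them approximately. The same exponent is optimal for large-margin classification, where the known NP-hardness factor was $(1/\gamma)^{o(1)}$. As an application, we show that CVaR-based index tracking has the best exponent among all polynomial-time portfolio selection methods.

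## 1. INTRODUCTION

Takeda, Gotoh and Sugiyama [1] showed that $\nu$-SVR [2] minimizes the CVaR [3] of the absolute residuals under a norm constraint. They also observed that their generalization bound improves when the CVaR is replaced by the VaR. Minimizing the VaR, which includes least median of squares regression [4], is a non-convex problem, and they closed by asking for a powerful algorithm for it. The goal of this paper is to decide whether any efficient algorithm can be substantially better than SVR at this task.

SVR approximates the best VaR within $\gamma$ at the price of a factor $O(1/\gamma)$ in the tail probability. The hinge loss pays the same factor in classification with margin $\gamma$, where the question has been studied most. There the factor is essentially optimal for convex surrogates [5] and kernel methods [6], and polynomial-time algorithms have improved it only by logarithmic terms [7, 8].

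Much less was known about arbitrary algorithms that output a linear predictor. Diakonikolas, Kane and Manurangsi [9] ruled out the factor $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$. They also ruled out $(1/\gamma)^c$ for some $c>0$, assuming the Sliding Scale Conjecture. Without a norm constraint, the number of violated linear relations in $n$ variables can be approximated within $n+1$, and is quasi-NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ [10, 11]. Weak learning is NP-hard when a constant fraction of the samples are outliers [12, 13].

We close these gaps in the exponent, assuming only $\mathrm P\ne\mathrm{NP}$. The main step is a hardness theorem for real linear equations in $d$ unknowns. It separates systems with a $d^{\delta}$-sparse solution from systems in which no solution is even approximately $d^{1-\delta}$-sparse. We then apply the result to the index tracking model of [1].

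## 2. SVR AND VAR MINIMIZATION

We are given rational samples $(\boldsymbol x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, in the Euclidean unit ball. The residuals of a regressor $(\boldsymbol w,b)$ are $f_i=|y_i-\langle\boldsymbol w,\boldsymbol x_i\rangle-b|$.

### 2.1. VaR and CVaR

For $\nu\in(0,1)$, the VaR $\alpha_{1-\nu}(\boldsymbol w,b)$ is the least $\alpha$ that is exceeded by at most $\nu m$ residuals. The CVaR is
$$\phi_{1-\nu}(\boldsymbol w,b)=\min_\alpha\Big\{\alpha+\frac1{\nu m}\sum_{i=1}^m[f_i-\alpha]^+\Big\},\tag{1}$$
and $\alpha_{1-\nu}\le\phi_{1-\nu}$ [3]. Following [1], we regard $\nu$-SVR as the minimization of (1) subject to $\|\boldsymbol w\|\le C$, and we take $C=1$. Let $\alpha^*_\nu$ be the minimum of $\alpha_{1-\nu}$ under the same constraint.

### 2.2. Inflation of the Tail Probability

An algorithm has *inflation* $\kappa(\gamma)$ if, given the samples and $\nu,\gamma\in(0,1)$, it returns $(\boldsymbol w,b)$ with at most $\kappa(\gamma)\nu m$ residuals above $\alpha^*_\nu+\gamma$. The output may have any norm. The following bound is folklore.

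**Lemma 1** *SVR with parameter $\nu'=4\nu/\gamma$ has inflation $4/\gamma$.*

To see this, assume $\nu'<1$, since otherwise there is nothing to prove. Some VaR minimizer has $|b|\le2$, so its residuals are at most $4$. Taking $\alpha=\alpha^*_\nu$ in (1) bounds its CVaR $\phi_{1-\nu'}$ by $\alpha^*_\nu+4\nu/\nu'=\alpha^*_\nu+\gamma$. The SVR solution has no larger CVaR, so its VaR $\alpha_{1-\nu'}$ obeys the same bound.

## 3. OPTIMALITY OF SVR

In this section, we first state the matching lower bound. We then describe the result on linear equations from which it follows.

### 3.1. Hardness of VaR Minimization

The following is our main theorem (the proof is given in Appendix E).

**Theorem 2** *Fix $\epsilon\in(0,1/2)$. Given samples and $\gamma$ with $n\le m\le1/\gamma\le m^2$, it is NP-hard to distinguish the following cases.*

*(a) Some $\boldsymbol w\ge\boldsymbol 0$ with $\|\boldsymbol w\|_1\le1$ satisfies $y_i=\langle\boldsymbol w,\boldsymbol x_i\rangle$ for all but a fraction $\gamma^{1-\epsilon}$ of the samples.*

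*(b) Every $(\boldsymbol w,b)\in\mathbb R^{n+1}$ has $f_i\le\gamma$ for at most a fraction $\epsilon$ of the samples.*

*For classification data with $\|\boldsymbol x_i\|\le1$ and $y_i=\pm1$, the same holds for the following cases.*

*(a′) Some $\boldsymbol w$ with $\|\boldsymbol w\|\le1$ has $y_i\langle\boldsymbol w,\boldsymbol x_i\rangle\ge\gamma$ for all but a fraction $\gamma^{1-\epsilon}$ of the samples.*

*(b′) Every affine halfspace misclassifies at least a fraction $1/2-\epsilon$ of the samples.*

**Corollary 3** *Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\gamma$ has inflation $O((1/\gamma)^{1-\epsilon})$, for any $\epsilon\in(0,1)$.*

Indeed, apply Theorem 2 with $\epsilon/2$ and put $\nu=\gamma^{1-\epsilon/2}$. In case (a) we have $\alpha^*_\nu=0$, so the algorithm leaves only a fraction $O(\gamma^{\epsilon/2})$ of the residuals above $\gamma$. This is impossible in case (b).

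The fraction of outliers in (a) and (a′) is at most $m^{-(1-\epsilon)}\le n^{-(1-\epsilon)}$. Hence the factor $n+1$ of [11] also has the optimal exponent. Taking the uniform distribution on the samples shows that the same barrier applies to the generalization error of randomized learners with linear output, unless $\mathrm{NP}=\mathrm{RP}$.

### 3.2. Sparse Solutions of Linear Equations

Theorem 2 rests on the following result (the proof is given in Appendix D).

**Theorem 4** *For every $\delta>0$, there is a deterministic polynomial-time reduction from 3SAT to integer systems $A\boldsymbol z=\boldsymbol a$ in $d$ unknowns, together with an integer $q\le d^\delta$, with the following properties.*

- *If the formula is satisfiable, some solution in $\{0,1\}^d$ has at most $q$ ones.*
- *Otherwise, every real solution has at least $d/q$ entries of absolute value greater than $1/(qd)$.*

*Moreover, $d$ is a square, and $q$ tends to infinity with the size of the formula.*

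Restricted to integer solutions, this also gives NP-hardness of the closest vector problem within $d^{1/2-\delta}$. Polynomial factors with a small exponent were announced for lattices and binary codes in [14], and we make no priority claim for lattices. Regression requires real solutions and a lower bound on the size of their entries.

We start from the PCP theorem [15] in the following standard form. There is $\epsilon_0>0$ such that it is NP-hard to tell whether a 1-in-3 formula is satisfiable or every assignment violates a fraction $\epsilon_0$ of its clauses. Here a clause requires exactly one of three literals to be true.

Let $N$ be the number of variables plus clauses, and fix an odd integer $c\ge11$. Let $r$ be the least integer with $r^r\ge N^c$, and choose a prime $p\in[r^c,2r^c]$. Put
$$R=r^r,\qquad\mathbb F=\mathbb F_p,\qquad\eta=2/r^2,\qquad K_0=r^{(c-6)(r-2)}.$$
Then $R=N^{c+o(1)}$. We take $N$ large, and implicit constants may depend on $c$.

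A family of maps $g_\sigma$ on a finite set, with a uniformly random *seed* $\sigma$, is *$\eta$-lossless* if $\mathbb E|g_\sigma(S)|\ge(1-\eta)|S|$ whenever $|S|\le K_0$. Under composition with independent seeds, the losses add. The next lemma is a vector-valued form of a theorem of Kalev and Ta-Shma [16] (a short proof based on their idea is given in Appendix A).

**Lemma 5** *Identify $\mathbb F^j$ with the polynomials of degree less than $j$, and define $\Gamma_\sigma:\mathbb F^{r^2}\to\mathbb F^r$ by $\Gamma_\sigma f=f\bmod(X-\sigma)^r$. For every finite-dimensional $\mathbb F$-space $E$, the family $(\Gamma_\sigma\otimes\mathrm{id}_E)_{\sigma\in\mathbb F}$ is $\eta$-lossless.*

A *table* is a real function $F$ on a finite set. It is *$K$-sparse* if it has at most $K$ nonzero entries. Its image under a map $g$ is $g_*F(z')=\sum_{g(z)=z'}F(z)$. Taking images increases neither the $\ell_1$-norm nor the number of nonzero entries.

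A *network* consists of unknown tables on $\mathbb F$-spaces and of equations
$$\sum_j\pm(g_j)_*F_j=0.\tag{2}$$
Each equation has at most four terms, and its maps $g_j$ are affine maps into a common space. Some tables are *marked*, and the entries of a marked table must sum to $1$. The *size* is the number of tables and equations, and the *width* is the largest dimension of a space. A network is described by the matrices of its maps, so its tables may be exponentially long.

An *honest solution* is an exact solution in which every table is zero or a unit point mass. A *$(K,t)$-solution* consists of $K$-sparse tables that satisfy each equation and each sum condition up to $\ell_1$-error $t$.

The first of the following lemmas creates a gap with long tables, and the second shortens the tables (the proofs are given in Appendices B and C).

**Lemma 6** *From a 1-in-3 formula one can construct in polynomial time a network of size at most $R^{3/2}$ and width $r^{O(\sqrt r)}$. If the formula is satisfiable, the network has an honest solution. If every assignment violates a fraction $\epsilon_0$ of the clauses, it has no $(K_0/2,1/r)$-solution.*

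**Lemma 7** *Let $\ell=6c$. A network of size $S$ and width $W$ can be transformed, in time polynomial in $S,W,p$, into one of size at most $p^{3\ell}S$ and width at most $r+3\lceil W/\ell\rceil$. If the old network has an honest solution, so does the new one. If the new one has a $(K,t)$-solution with $K\le K_0/8$, the old one has a $(2K,p^{3\ell}t)$-solution.*

Repeating Lemma 7 brings the width close to $r$. A table then has about $p^r$ entries, which is not much more than $K_0$.

Signed tables with consistent images, and recursion on their length, go back to the super-assignments of Dinur, Kindler, Raz and Safra [17]. We also use tabulation hashing, the $\ell_1$-isometry of lossless expanders [18], and a pruning step familiar from sparse recovery [19].

## 4. APPLICATION: INDEX TRACKING

### 4.1. Background

Let $\boldsymbol R_t\in[-1,1]^n$ be the asset returns and $I_t\in[-1,1]$ the index return in period $t=1,\dots,T$. A portfolio $\boldsymbol\pi$ in the probability simplex has tracking errors $|I_t-\boldsymbol R_t^\top\boldsymbol\pi|$. The norm-constrained CVaR (NCCVaR) model of [1] minimizes their CVaR subject to $\|\boldsymbol\pi\|\le C$.

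The CVaR is the standard convex substitute for a VaR constraint [20]. Several methods improve on its solutions, such as ALSO-X [21] and scenario-wise scaling [22]. Theorem 2 limits the worst-case gain of every polynomial-time method.

### 4.2. Optimality of the NCCVaR Model

Define inflation as in Section 2.2, with $\alpha^*_\nu$ the least VaR of a feasible portfolio.

**Corollary 8** *The NCCVaR model with tail probability $2\nu/\gamma$ has inflation $2/\gamma$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method has inflation $O((1/\gamma)^{1-\epsilon})$ for any $\epsilon\in(0,1)$, even if it may sell short, borrow and ignore the norm constraint.*

The first claim follows as in Lemma 1, because tracking errors are at most $2$. For the second, take $C=1$, $I_t=y_t$ and $\boldsymbol R_t=(\boldsymbol x_t,0)$ in Theorem 2. In case (a), $(\boldsymbol w,1-\|\boldsymbol w\|_1)$ is a feasible portfolio. Case (b) covers all real weight vectors.

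## 5. CONCLUSIONS

We proved that the factor $1/\gamma$ lost by replacing the VaR with the CVaR cannot be reduced by any power in polynomial time, unless $\mathrm P=\mathrm{NP}$. In this sense the question of [1] has a negative answer, and SVR is already optimal. The same holds for the hinge loss in classification and for CVaR-based index tracking.

The lower bound concerns worst-case data and linear outputs, and it leaves a factor $(1/\gamma)^{o(1)}$ undetermined. Whether an arbitrary nonlinear predictor can achieve a smaller exponent is not settled here.

## 6. REFERENCES

[1] A. Takeda, J. Gotoh, and M. Sugiyama, "Support vector regression as conditional value-at-risk minimization with application to financial time-series analysis," in *IEEE MLSP*, 2010.

[2] B. Schölkopf, A. Smola, R. Williamson, and P. Bartlett, "New support vector algorithms," *Neural Computation*, vol. 12, 2000.

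[3] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking & Finance*, vol. 26, 2002.

[4] P. J. Rousseeuw, "Least median of squares regression," *J. Amer. Statist. Assoc.*, vol. 79, 1984.

[5] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," in *ICML*, 2012.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz, "The complexity of learning halfspaces using generalized linear methods," in *COLT*, 2014.

[7] P. Long and R. Servedio, "Learning large-margin halfspaces with more malicious noise," in *NIPS*, 2011.

[8] A. Birnbaum and S. Shalev-Shwartz, "Learning halfspaces with the zero-one loss: time-accuracy tradeoffs," in *NIPS*, 2012.

[9] I. Diakonikolas, D. M. Kane, and P. Manurangsi, "Nearly tight bounds for robust proper learning of halfspaces with a margin," in *NeurIPS*, 2019.

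[10] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[11] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, vol. 209, 1998.

[12] V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise," *SIAM J. Comput.*, vol. 39, 2009.

[13] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu, "Agnostic learning of monomials by halfspaces is hard," *SIAM J. Comput.*, vol. 41, 2012.

[14] OpenAI, "Ten advances in mathematics and theoretical computer science," preprint, 2026 (cited from memory; not used in the proofs).

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

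[16] I. Kalev and A. Ta-Shma, "Unbalanced expanders from multiplicity codes," in *RANDOM*, 2022.

[17] I. Dinur, G. Kindler, R. Raz, and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard," *Combinatorica*, vol. 23, 2003.

[18] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," in *Allerton*, 2008.

[19] D. Needell and J. Tropp, "CoSaMP: iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[20] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[21] N. Jiang and W. Xie, "ALSO-X and ALSO-X+: better convex approximations for chance constrained programs," arXiv:2012.04763.

[22] R. Chen and N. Jiang, "Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming," arXiv:2603.27957.

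[23] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[24] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[25] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola, "Bounded independence fools halfspaces," *SIAM J. Comput.*, vol. 39, 2010.

[26] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

## A. PROOF OF LEMMA 5

Put $H=r^{c-6}$. Call $f\in S$ *$e$-isolated* if, for all but $e$ seeds, no other element of $S$ has the same image. It suffices to find a $2r^4H$-isolated element in every nonempty $S$ with $|S|\le K_0$. Deleting it lowers the expected size of the image by at least $1-\eta$, and induction finishes the proof.

We begin with $E=\mathbb F$. For a polynomial $\Psi(Y_0,\dots,Y_{r-1})$ with individual degrees less than $H$, write $\Psi[f]=\Psi(f,f',\dots,f^{(r-1)})$. This has degree less than $r^3H$ in $X$. Since $K_0r^3H<H^r$, counting linear conditions gives a nonzero $\Psi$ with $\Psi[f]=0$ for all $f\in S$.

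Choose such a $\Psi$ of least total degree. It is not constant, so let $Y_k$ be the last variable that occurs in it. The derivative $\Psi_k=\partial\Psi/\partial Y_k$ is nonzero because $H\le p$. By minimality, $\Psi_k[f]\ne0$ for some $f\in S$.

Suppose that $\sigma$ is not a root of $\Psi_k[f]$, and that $\Gamma_\sigma g=\Gamma_\sigma f$ for another $g\in S$. Then $g-f$ vanishes at $\sigma$ to some exact order $e$ with $r\le e<p$. For $j\le k$, its $j$-th derivative vanishes to exact order $e-j\ge1$. In the Taylor expansion of $\Psi[g]-\Psi[f]$, the term $\Psi_k[f](g-f)^{(k)}$ has order exactly $e-k$, and all other terms have higher order. This contradicts $\Psi[g]=\Psi[f]=0$. Hence $f$ is $r^3H$-isolated.

For general $E$, a random linear functional on $E$, applied coefficientwise, annihilates a given nonzero polynomial with probability at most $1/p$. Since $K_0^2<p^{2r}$, some functionals $\lambda_1,\dots,\lambda_{2r}$ jointly separate $S$. Starting from $S_0=S$, choose an $r^3H$-isolated $f_j\in\lambda_jS_{j-1}$, and let $S_j=\{g\in S_{j-1}:\lambda_jg=f_j\}$. Then $S_{2r}$ has one element $f$.

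If $g\ne f$ collides with $f$ at a seed, take the first $j$ with $\lambda_jg\ne f_j$. Then $\lambda_jg\in\lambda_jS_{j-1}$ collides with $f_j$ at that seed. Thus $f$ is $2r^4H$-isolated. □

We record two consequences of losslessness, following [18]. Define
$$\mathrm{col}(g,F)=\|F\|_1-\sum_{z'}\max_{g(z)=z'}|F(z)|,\qquad\|F\|_{(\lambda)}=\sum_z\min\{|F(z)|,\lambda\}.$$
For any $\eta'$-lossless family, any $K_0$-sparse $F$, and $0<\lambda\le\infty$,
$$\mathbb E\,\mathrm{col}(g_\sigma,F)\le\eta'\|F\|_1,\tag{3}$$
$$\mathbb E\|(g_\sigma)_*F\|_{(\lambda)}\ge(1-2\eta')\|F\|_{(\lambda)}.\tag{4}$$
For (3), note that the sum of maxima equals $\int_0^\infty|g_\sigma(\{|F|>u\})|\,du$. For (4), put $\bar F=\min\{|F|,\lambda\}$. Subadditivity of $\min\{|\cdot|,\lambda\}$ gives $\|g_*F\|_{(\lambda)}\ge\|\bar F\|_1-2\,\mathrm{col}(g,\bar F)$, and (3) applies to $\bar F$. The case $\lambda=\infty$ is the $\ell_1$-norm.

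## B. PROOF OF LEMMA 6

**Construction.** Let $k=\lceil\sqrt{r/c}\,\rceil$ and $L=r^{k+1}$. Compose the maps $\mathbb F^{r^{j+1}}\to\mathbb F^{r^j}$ of Lemma 5 for $j=k,\dots,1$. This gives linear maps $\Lambda_s:\mathbb F^L\to\mathbb F^r$, $s\in\mathbb F^k$, such that $(\Lambda_s\otimes\mathrm{id}_E)_s$ is $k\eta$-lossless for every $E$. For $l\le L$, define $B_l:\mathbb F^L\to\mathbb F^r$ by $B_lz=z_le_1$.

Since $L^k\ge N$, we may index the variables by tuples $i\in\{1,\dots,L\}^k$. An assignment, padded with zeros, is then a tensor $a\in(\mathbb F^L)^{\otimes k}$.

Let $Z=(\mathbb F^r)^{\otimes k}$, and let $Z_j$ be the same product with its $j$-th factor replaced by $\mathbb F^L$. A superscript $(j)$ indicates that a map acts on this factor. Let $\sigma=(\sigma_1,\dots,\sigma_k)$ range over $(\mathbb F^k)^k$, and let $\sigma_{-j}$ omit $\sigma_j$.

For each $\sigma$, introduce a marked table $F_\sigma$ on $Z$. For each variable $i$ and bit $\beta$, introduce a table $F^{i,\beta}_\sigma$ on $Z$. Require
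$$F^{i,0}_\sigma+F^{i,1}_\sigma=F_\sigma,\qquad\sum_{(i,\beta)\in e}F^{i,\beta}_\sigma=F_\sigma\tag{5}$$
for every variable $i$ and clause $e$, where $(i,\beta)$ denotes the literal $a_i=\beta$.

For each $(i,\beta)$, also introduce tables $P^{i,\beta}_{j,\sigma}$ on $Z\times Z$ for $0\le j\le k$, and $Q^{i,\beta}_{j,\sigma_{-j}}$ on $Z_j\times Z_j$ for $1\le j\le k$. Omitting their superscripts, require
$$P_{j-1,\sigma}=(\Lambda^{(j)}_{\sigma_j}\times\Lambda^{(j)}_{\sigma_j})_*Q_{j,\sigma_{-j}},\qquad P_{j,\sigma}=(\Lambda^{(j)}_{\sigma_j}\times B^{(j)}_{i_j})_*Q_{j,\sigma_{-j}},\tag{6}$$
$$P_{0,\sigma}=(z\mapsto(z,z))_*F^{i,\beta}_\sigma,\qquad P_{k,\sigma}=(z\mapsto(z,\beta e_1^{\otimes k}))_*F^{i,\beta}_\sigma.\tag{7}$$
The size is $O(kNp^{k^2})\le R^{1+1/c+o(1)}$, and the width is $2r^{2k}$.

**Satisfiable formulas.** Let $a$ be a satisfying assignment, and put
$$U_j=B_{i_1}\otimes\dots\otimes B_{i_j}\otimes\Lambda_{\sigma_{j+1}}\otimes\dots\otimes\Lambda_{\sigma_k}.$$
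Let $F_\sigma$ be the point mass at $U_0a$. Set all tables with superscript $(i,\beta)$, $\beta\ne a_i$, to zero.

For $\beta=a_i$, take $F^{i,\beta}_\sigma=F_\sigma$, and let $P_{j,\sigma}$ be the point mass at $(U_0a,U_ja)$. Define $Q_{j,\sigma_{-j}}$ likewise, after replacing the $j$-th factors of $U_0$ and $U_j$ by the identity. This point does not depend on $\sigma_j$. Since $U_ka=a_ie_1^{\otimes k}$, all equations hold.

**Unsatisfiable formulas.** Suppose that a $(K_0/2,t)$-solution exists with $t=1/r$. Let $M=\mathbb E\|F_\sigma\|_1\ge1-t$.

Fix $i$ and a sign, and put $P^\pm=P^{i,0}\pm P^{i,1}$ and $Q^\pm=Q^{i,0}\pm Q^{i,1}$. The table $Q^\pm_{j,\sigma_{-j}}$ is $K_0$-sparse and independent of $\sigma_j$. Apply (4) to the first equation of (6), and the contraction of the $\ell_1$-norm to the second. This gives
$$(1-2k\eta)\,\mathbb E\|P^\pm_{j,\sigma}\|_1\le\mathbb E\|P^\pm_{j-1,\sigma}\|_1+4t.$$

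Let $M_i=\mathbb E(\|F^{i,0}_\sigma\|_1+\|F^{i,1}_\sigma\|_1)$. The last maps in (7) are injective and have disjoint ranges for $\beta=0,1$. Iterating over $j$ therefore yields
$$(1-2k^2\eta)M_i\le\mathbb E\|F^{i,0}_\sigma\pm F^{i,1}_\sigma\|_1+O(kt).$$
The plus sign and (5) give $M_i\le2M+O(kt)$. Now average the two signs and use $\frac12(|u+v|+|u-v|)=\max\{|u|,|v|\}$. For every $i$, we obtain
$$\mathbb E\sum_{z}\min_\beta|F^{i,\beta}_\sigma(z)|=O(k^2\eta M+kt).\tag{8}$$

For each $(\sigma,z)$, define an assignment by letting $a_i$ be a bit $\beta$ that maximizes $|F^{i,\beta}_\sigma(z)|$. For both bits, $F^{i,\beta}_\sigma(z)$ differs from $1[a_i=\beta]F_\sigma(z)$ by at most
$$\Delta_i=\min_\beta|F^{i,\beta}_\sigma(z)|+|F^{i,0}_\sigma(z)+F^{i,1}_\sigma(z)-F_\sigma(z)|.$$
If this assignment violates the clause $e$, then $|F_\sigma(z)|$ is at most $\sum_{(i,\beta)\in e}\Delta_i$ plus the error at $z$ of the clause equation in (5).

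A fraction $\epsilon_0$ of the clauses is violated for every $(\sigma,z)$. Sum over $z$, average over $\sigma$ and $e$, and use (8). The result is $\epsilon_0M=O(k^2\eta M+kt)$. Since $k^2\eta\to0$ and $kt\to0$, this contradicts $M\ge1-t$. □

## C. PROOF OF LEMMA 7

**Construction.** Let $s=\lceil W/\ell\rceil$ and $\Sigma=\mathbb F^s$. We may assume that all spaces of the old network equal $\Sigma^\ell$. Indeed, we can pad targets with zeros and domains with ignored coordinates, which can later be summed out.

Let $G=\mathbb F^r\otimes\mathbb F^{\lceil s/r\rceil}$, and embed $\Sigma$ linearly in $G$. For $\sigma\in\mathbb F$, define $g_\sigma:\Sigma\to G$ by $g_\sigma z=(\Gamma_\sigma\otimes\mathrm{id})(X^rz)$. By Lemma 5, the maps
$$(u,z)\mapsto u+g_\sigma z=(\Gamma_\sigma\otimes\mathrm{id})(u+X^rz)$$
are $\eta$-lossless on $G\times\Sigma$.

For a *pattern* $\omega\in(\mathbb F\cup\{\star\})^\ell$, define a map on $G\times\Sigma^\ell$ by
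$$h_\omega(u,z)=\Big(u+\sum_{\omega_i\ne\star}g_{\omega_i}z_i,\ (z_i)_{\omega_i=\star}\Big).$$
If $\omega'$ replaces one star of $\omega$ by $\sigma$, then $h_{\omega'}=\psi\circ h_\omega$ for a linear *filling map* $\psi$. As $\sigma$ varies, the filling maps are $\eta$-lossless, as one sees by fixing the other starred coordinates. In particular, $(h_\tau)_{\tau\in\mathbb F^\ell}$ is $\ell\eta$-lossless.

Replace each old table $F$ by tables $F_\omega$ on the range of $h_\omega$, one for each pattern with at most two stars. Impose all the filling equations
$$F_{\omega'}=\psi_*F_\omega.\tag{9}$$
If $F$ was marked, mark $F_{(0,\dots,0)}$.

Next, consider a term $g_*F$ of an old equation and a seed $\theta\in\mathbb F^\ell$. Write
$$h_\theta(u,g(z))=u+\sum_iL_i(z_i)$$
with affine maps $L_i:\Sigma\to G$. Introduce a letter $\diamond$, private to this term and this $\theta$, which acts in position $i$ as $L_i$. Add tables $F_\omega$ for the patterns over $\mathbb F\cup\{\diamond,\star\}$ that contain $\diamond$ and have at most one star. For all patterns over this alphabet with one star, impose (9) for every filling by a letter of $\mathbb F\cup\{\diamond\}$.

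Finally, replace each old equation by one equation for each $\theta$, in which every term is replaced by its table $F_{(\diamond,\dots,\diamond)}$.

The size grows by a factor $O(p^{2\ell+1})\le p^{3\ell}$, and the width is at most $\dim G+2s\le r+3s$. Given an honest old solution, place each table on $\{0\}\times\Sigma^\ell$ and take its images under the maps $h_\omega$. This is an honest new solution. We prove the converse in three steps.

**Step 1: approximate reconstruction.** We claim the following. Suppose that $K'$-sparse tables $F_\omega$, for the patterns without $\diamond$, satisfy (9) up to error $t$, where $K'\le K_0$. Let $\tau$ be uniform in $\mathbb F^\ell$, and put $M=\mathbb E\|F_\tau\|_1$. Then some $K'$-sparse table $\mu$ on $G\times\Sigma^\ell$ satisfies
$$\mathbb E\|F_\tau-(h_\tau)_*\mu\|_1=O(\eta M+t).\tag{10}$$

We use an elementary inequality. Suppose that $\mu$ and $\mu'$ each have at most one nonzero entry in every fiber of a map $h$. Suppose also that the maps $\chi_j$ are jointly injective and that $h$ factors through each of them. Then
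$$\|\mu-\mu'\|_1\le\sum_j\|(\chi_j)_*(\mu-\mu')\|_1.\tag{11}$$
Indeed, both sides split over the fibers of $h$. In each fiber, $\mu-\mu'$ has at most two nonzero entries, and some $\chi_j$ separates them.

Write $\approx$ when the expected $\ell_1$-distance is $O(\eta M+t)$. For a set $I$ of one or two positions, let $\tau^I$ be $\tau$ with stars on $I$. Let $\psi_{\tau,I}$ fill these stars with the letters of $\tau$. Given $\tau^I$, these maps are $2\eta$-lossless, and $\|(\psi_{\tau,I})_*F_{\tau^I}-F_\tau\|_1\le2t$. By (4), $\mathbb E\|F_{\tau^I}\|_1\le2M+4t$. By (3),
$$\mathbb E\,\mathrm{col}(\psi_{\tau,I},F_{\tau^I})=O(\eta M+t).$$

Let $\rho_{\tau,I}$ send $v\in G$ to a point of $\psi_{\tau,I}^{-1}(v)$ where $|F_{\tau^I}|$ is largest. Moving all entries of each fiber to that point changes the table by at most $2\,\mathrm{col}(\psi_{\tau,I},F_{\tau^I})$. Hence
$$(\rho_{\tau,I})_*F_\tau\approx F_{\tau^I}.\tag{12}$$

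Define $\rho_\tau(v)=(u,z)$ by reading each $z_i$ from $\rho_{\tau,\{i\}}(v)$ and choosing $u$ so that $h_\tau(u,z)=v$. Let $\mu_\tau=(\rho_\tau)_*F_\tau$. This table is $K'$-sparse and has at most one nonzero entry in each fiber of $h_\tau$. Moreover,
$$(h_\tau)_*\mu_\tau=F_\tau,\qquad(h_{\tau^{\{i\}}})_*\mu_\tau=(\rho_{\tau,\{i\}})_*F_\tau\approx F_{\tau^{\{i\}}}.$$

For $I=\{i,j\}$, compare $(h_{\tau^I})_*\mu_\tau$ with $(\rho_{\tau,I})_*F_\tau$. Each has at most one nonzero entry in every fiber of $\psi_{\tau,I}$. After filling position $j$ with $\tau_j$, both are $\approx F_{\tau^{\{i\}}}$, by (9) and (12). The same holds with $i$ and $j$ exchanged. The two filling maps are jointly injective, so (11) and (12) give
$$(h_{\tau^I})_*\mu_\tau\approx F_{\tau^I}.\tag{13}$$

Now obtain $\tau'$ from $\tau$ by resampling position $i$. Both $\mu_\tau$ and $\mu_{\tau'}$ have at most one nonzero entry in each fiber of $h_{\tau^{\{i\}}}$. The maps $h_{\tau^{\{i,j\}}}$, $j\ne i$, are jointly injective, and their patterns are the same for $\tau$ and $\tau'$. Thus (11) and (13) give $\mu_\tau\approx\mu_{\tau'}$.

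Resampling all $\ell$ positions in turn gives the same conclusion for independent $\tau$ and $\tau'$. Hence $\mu=\mu_{\tau'}$ satisfies (10) for some fixed $\tau'$.

**Step 2: removing the dependence on $M$.** Take a $(K,t)$-solution of the new network and an old table $F$. Put $e(\mu)=\mathbb E\|F_\tau-(h_\tau)_*\mu\|_1$, and let $\mu$ minimize $e$ among $2K$-sparse tables. The minimum exists because it is a distance to a finite union of subspaces.

The tables $F_\omega-(h_\omega)_*\mu$ are $3K$-sparse and satisfy (9) up to error $t$. Apply Step 1 to them and add the result to $\mu$. This gives a $5K$-sparse $\mu'$ with
$$e(\mu')=O(\eta\,e(\mu)+t).$$

Let $\mu''$ keep the $2K$ entries of $\mu'$ that are largest in absolute value, and put $\Delta=\|\mu'-\mu''\|_1$. If $\Delta>0$, let $\lambda$ be the smallest absolute value kept. Then $\|\mu'\|_{(\lambda)}=2K\lambda+\Delta$. Since each $F_\tau$ is $K$-sparse, (4) gives
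$$\tfrac12(2K\lambda+\Delta)\le\mathbb E\|(h_\tau)_*\mu'\|_{(\lambda)}\le K\lambda+e(\mu').$$
So $\Delta\le2e(\mu')$ in all cases. By minimality,
$$e(\mu)\le e(\mu'')\le3e(\mu')=O(\eta\,e(\mu)+t).$$
As $\eta\to0$, we conclude that $e(\mu)=O(t)$. In particular, $\|F_\tau-(h_\tau)_*\mu\|_1=O(p^\ell t)$ for every $\tau$.

**Step 3: recovering the old equations.** Fix a term $g_*F$ and a seed $\theta$. Let $e_j$ be the largest value of $\|F_\omega-(h_\omega)_*\mu\|_1$ over star-free patterns with $j$ letters $\diamond$. Step 2 gives $e_0=O(p^\ell t)$.

Given a star-free pattern with $j+1$ such letters, replace one of them by a star to obtain $\omega$. The table $F_\omega-(h_\omega)_*\mu$ is $3K$-sparse. Each of its fillings by a letter of $\mathbb F$ has norm at most $e_j+t$. By (4), its own norm is at most $2(e_j+t)$. Filling with $\diamond$ gives $e_{j+1}\le2e_j+3t$. Hence $e_\ell=O(p^\ell t)$.

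For an old equation (2), let $\mu_j$ be the table that Step 2 assigns to $F_j$, and put
$$\Xi=\sum_j\pm(\mathrm{id}_G\times g_j)_*\mu_j.$$
The new equations and the bound on $e_\ell$ give $\|(h_\theta)_*\Xi\|_1=O(p^\ell t)$ for every $\theta$. Since $\Xi$ is $8K$-sparse, (4) gives $\|\Xi\|_1=O(p^\ell t)$.

Summing out the coordinate in $G$ produces $2K$-sparse tables that satisfy the old equations up to error $O(p^\ell t)\le p^{3\ell}t$. Images preserve sums, so the marked conditions hold with the same accuracy. □

## D. PROOF OF THEOREM 4

Choose $c$ with $10/(c+3)\le\delta$, and put $d=R^{c+3}$ and $q=R^{10}$. Since $c$ is odd, $d$ is a square.

Let $W_0$ be the width in Lemma 6. Apply Lemma 7 to that network $J=\lceil\log_2W_0\rceil=O(\sqrt r\log r)$ times. Both $p^{3\ell J}$ and $2^J$ are $R^{o(1)}$, so the final size is at most $R^{3/2+o(1)}$. The widths satisfy $W_{j+1}\le r+3+W_j/(2c)$, and therefore
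$$W_J\le\frac{r+3}{1-1/(2c)}+1\le r\Big(1+\frac1c\Big).$$

Each final table thus has at most $R^{c+1+o(1)}$ entries. Take all these entries as unknowns, and write out the equations and sum conditions. Add unknowns constrained to be zero until there are exactly $d$. Only the final network is written out in this way, so the construction takes polynomial time.

For a satisfiable formula, the honest solution has at most one nonzero entry per table. It therefore has at most $q$ ones.

In the other case, suppose that a real solution has fewer than $d/q$ entries of absolute value above $1/(qd)$. Set all remaining entries to zero. This gives an $(R^{c-7},4/q)$-solution of the final network. Since $K_0=R^{c-6-o(1)}$, we have
$$2^JR^{c-7}\le K_0/8,\qquad4p^{3\ell J}/q\le1/r.$$
Applying Lemma 7 backwards $J$ times contradicts Lemma 6. □

## E. PROOF OF THEOREM 2

We use three standard facts.

1. For every square $d$ and every $q\ge2$, there is an explicit $D$-regular multigraph on $d$ vertices, with $q^2\le D\le q^{O(1)}$, whose nontrivial normalized eigenvalues have absolute value at most $1/q$. A power of the Margulis–Gabber–Galil graph suffices [23].
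2. If $T$ coefficients of a sum with independent uniform signs exceed $a>0$ in absolute value, the sum lies in any given interval of length $2a$ with probability at most $T^{-1/2}$ [24].
3. For every $\epsilon'>0$ there is $k$ such that $k$-wise independent uniform signs give every halfspace its probability under independent signs, up to $\epsilon'$ [25]. There are explicit uniform sample spaces of size $D^{O(k)}$ for $D$ such signs [26].

**Construction.** Take the system of Theorem 4, with $\delta$ chosen below. Let $\Pi$ be the orthogonal projection onto the subspace $\{(\boldsymbol z,s)\in\mathbb R^{d+1}:A\boldsymbol z=s\boldsymbol a\}$. It is rational and computable in polynomial time.

Choose a uniform vertex of the graph in Fact 1, and let $v_1,\dots,v_D$ be its neighbors. Independently choose signs $\zeta_j$ as in Fact 3, with $\epsilon'=\epsilon/16$, and put $\boldsymbol\xi=\sum_j\zeta_j\boldsymbol e_{v_j}$. Let $g=\lceil4/\epsilon\rceil$, and let $Y$ be independent and uniform on $\{1,\dots,g\}$. For every outcome, create the sample
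$$\boldsymbol x=\frac1{2D}\,\Pi\Big(\boldsymbol\xi,\frac{Y}{gqd}\Big),\qquad y=\Delta Y,\qquad\text{where }\Delta=\frac1{4Dgq^2d}.$$
These samples lie in the unit ball, and $n=d+1\le m$.

Set $\gamma=\min\{\Delta/3,1/m\}$. There is a constant $C_\epsilon$, independent of $\delta$, such that $1/\gamma\le dq^{C_\epsilon}$ and $Dq\le q^{C_\epsilon}$. Choosing $\delta=\epsilon/(2C_\epsilon)$ gives
$$Dq/d\le\gamma^{1-\epsilon},\qquad1/\gamma\le m^2.$$

**Case (a).** Let $\boldsymbol z$ be the sparse solution, and put $\boldsymbol w=(\boldsymbol z,1)/(2q)$. Then $\boldsymbol w\ge\boldsymbol 0$, $\|\boldsymbol w\|_1\le1$ and $\Pi\boldsymbol w=\boldsymbol w$. We have $\langle\boldsymbol w,\boldsymbol x\rangle=y$ unless the chosen vertex is adjacent to the support of $\boldsymbol z$. This has probability at most $Dq/d$.

**Case (b).** Fix any $(\boldsymbol w,b)$, and write $\Pi\boldsymbol w/(2D)=(\boldsymbol z,s)$. The prediction is
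$$U+\frac{sY}{gqd},\qquad U=\langle\boldsymbol\xi,\boldsymbol z\rangle+b.$$
Here $U$ is independent of $Y$, and the second term has absolute value at most $a=|s|/(qd)$.

Suppose that $s\ne0$. Then $\boldsymbol z/s$ solves the system, so the set $\{j:|z_j|>a\}$ has density $\rho\ge1/q$. The fraction of a random vertex's neighbors in this set has mean $\rho$ and variance at most $\rho/q^2$. By Chebyshev's inequality, all but a fraction $4/q$ of the vertices have at least $D/(2q)\ge q/2$ such neighbors, counted with multiplicity. For large $q$ and every $u\in\mathbb R$, Facts 2 and 3 now give
$$\mathbb P\{|U-u|\le a\}\le\frac4q+\sqrt{\frac2q}+2\epsilon'\le\frac\epsilon4.\tag{14}$$

The intervals $I_j=[\Delta j-\gamma,\Delta j+\gamma]$ are disjoint, so $\mathbb P\{U\in I_Y\}\le1/g$. If the prediction lies in $I_Y$ and $U$ does not, then $s\ne0$ and $U$ is within $a$ of an endpoint of $I_Y$. By (14), the residual is at most $\gamma$ with probability at most $1/g+\epsilon/2<\epsilon$.

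**Classification.** Use the same construction with $Y$ uniform on $\{-1,1\}$, and take $Y$ as the label. The vector from case (a) has margin $\Delta\ge\gamma$ outside the same exceptional set, which proves (a′).

For an unsatisfiable formula, thresholding $U$ at zero gives error exactly $1/2$. Thresholding the prediction gives a different answer only if $s\ne0$ and $|U|\le a$. Hence (14) proves (b′). □
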